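\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\rea}{\mathbb{R}}
\newcommand{\cir}{\mathbb{S}}
\newcommand{\cala}{\mathcal{A}}
\newcommand{\calh}{\mathcal{H}}
\newcommand{\cali}{\mathcal{I}}
\newcommand{\calk}{\mathcal{K}}
\newcommand{\calm}{\mathcal{M}}
\newcommand{\calo}{\mathcal{O}}
\newcommand{\calq}{\mathcal{Q}}
\newcommand{\calx}{\mathcal{X}}
\newcommand{\ms}{\mathfrak{s}}
\newcommand{\mc}{\mathfrak{c}}
\newcommand{\mg}{\mathfrak{g}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Immersion and Invariance Orbital Stabilization without Pre-Feedback for a Class of Uncertain Mechanical Systems with Underactuation One}
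\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note shows how to generate oscillations in a mechanical system with one passive joint by a control law that contains neither its inertia matrix nor its potential energy. The design has two layers. The first one enforces a given virtual constraint through a funnel whose closing rate is adapted on line. Suppose that the constraint is regular everywhere, its target dynamics is conservative, and the passive joint is frictionless. Then, for any number of degrees of freedom and any initial state, the motion is bounded, and it converges exponentially to a single periodic motion unless it ends on a critical energy level. The second layer probes the plant and selects a prescribed orbit. It works on any compact band of periodic orbits verifying a rank condition, which at the selected orbit is necessary for exponential stabilization even if the model is known. This layer requires a small gain, enough probing signals and a small initial constraint error, all with plant-dependent thresholds. Small passive friction causes at most a proportional error.
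\end{abstract}

\section{Introduction}
\label{sec1}

Walking, swinging and many other repetitive tasks ask a machine to settle on a closed curve of its state space, with no requirement on timing. The design of feedback with this effect is called orbital stabilization. For underactuated mechanical systems, three obstacles appear as soon as the model is uncertain:
\begin{enumerate}
\item[1)] the force that sustains the oscillation is unknown, so it cannot be fed forward;
\item[2)] the passive coordinate is left undamped, so a transient error may make it unbounded;
\item[3)] both the energy that labels the orbits and the direction in which the input changes it are unknown.
\end{enumerate}

Existing designs fall into two main families. The first shapes an energy function and then pumps or damps it \cite{YIetal}; a recent variant learns approximate solutions of the matching equations from a model \cite{BROetal}. The second imposes a virtual holonomic constraint (VHC) whose reduced dynamics has a continuum of closed orbits \cite{MAGCON,MOHetal}. One of them is then selected by transverse linearization \cite{SHIetal}, by a dynamic constraint \cite{MOHetal2}, by impulses \cite{KANMUK}, or by switching the constraint at events \cite{NAVMAG}, for which a guaranteed basin of attraction is now available \cite{NAVMAG2}. These controllers are computed from the model. Matched uncertainty can be rejected near the orbit by adding a sliding mode to a nominal stabilizer \cite{SAEetal}.

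Related to the second family is the immersion and invariance (I\&I) method \cite{ORTetal,ROMetal}. Our starting point is the I\&I design of Romero and Yi \cite{ROMYI}. They consider two degrees of freedom (DOF) and an inertia matrix that depends only on the passive coordinate. With a partial linearizing pre-feedback and an exact model, they prove that the state is bounded and approaches a manifold carrying a family of periodic orbits. Their controller does not select an orbit, and they leave open the removal of the pre-feedback, whose cancellations are not robust.

We remove the pre-feedback, and with it every model term in the control law. The contributions are the following.
\begin{itemize}
\item[\bf C1] For a globally regular constraint with conservative target dynamics and a frictionless passive joint, a controller with two states gives boundedness and attractivity from every initial condition (Proposition~\ref{pro1}). No tuning is needed, the number of DOF is arbitrary, the inertia may depend on all coordinates, and unknown forces may act on the actuated joints. Unless the limit energy is critical, the state converges exponentially to one periodic motion.
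\item[\bf C2] A probing rule based on measured speeds selects a prescribed orbit from any compact band of periodic orbits that verify a rank condition (Proposition~\ref{pro2}). The constraint need only be regular along an arc, which admits upright oscillations. The gain, the initial constraint error and the passive friction must be small enough, and the number of probing signals large enough.
\item[\bf C3] Even for a known model, the rank condition is necessary for exponential stabilization of the selected orbit. For a known frictionless model and a globally regular constraint, conservativeness is necessary and sufficient for a globally bounded static I\&I design (Proposition~\ref{pro3}).
\end{itemize}

Several ingredients are borrowed. The inner loop is a funnel controller \cite{ILCetal} whose funnel may shrink to zero, as in \cite{LEETRE,BERetal}. A funnel boundary generated by a differential equation appears in \cite{BER}, where it serves to handle saturation. Our gains search for the control direction as in \cite{NUS,MAR}. Updating a constraint at events follows \cite{NAVMAG}, and making an unknown gain enter through its square is the mechanism of extremum seeking \cite{SCHKRS}. The new elements are the adaptation of the closing rate, the probing rule, and the analysis of the resulting loops.

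Section~\ref{sec2} introduces the model and the problem, and Section~\ref{sec3} contains the results and their proofs. They are compared with earlier work in Section~\ref{sec4} and applied to two benchmarks in Section~\ref{sec5}. Section~\ref{sec6} concludes. The facts that we need about funnels are proved in the Appendix.

\vspace{0.2cm}
\noindent{\bf Notation.} We write $\cir=\rea/2\pi\mathbb{Z}$, $|\cdot|$ for the Euclidean norm, and $\partial_u$ for the derivative with respect to $q_u$ at fixed $q_a$. The letter $C$ denotes positive constants, independent of time, that may change from line to line. We fix a smooth function $\chi\ge0$ supported in $(-\frac12,\frac12)$ with $\chi(0)=1$.

\section{Mechanical systems and problem formulation}
\label{sec2}

Let $q=\col(q_u,q_a)\in\cir\times\rea^{n-1}$, $n\ge2$, and $x=(q,\dot q)$. The plant is
\begin{equation}
\label{lagr}
\frac{d}{dt}\nabla_{\dot q}\mathcal L-\nabla_q\mathcal L=\begin{bmatrix}d_u\\ \tau+d_a\end{bmatrix},\qquad
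\mathcal L=\frac12\dot q^\top M(q)\dot q-V(q),\qquad
M=\begin{bmatrix}m_{uu}&m_{au}^\top\\ m_{au}&m_{aa}\end{bmatrix}>0,
\end{equation}
with input $\tau\in\rea^{n-1}$ and $M,V$ of class $C^2$. The forces $d_u(t,x)$ and $d_a(t,x)$ describe friction and disturbances. They are continuous, and bounded uniformly in $t$ when $x$ ranges over a compact set. Our statements apply to every maximal solution.

The designer chooses a $C^2$ map $\calk:J\to\rea^{n-1}$, where $J$ is either $\cir$ or an open arc containing $0$, viewed as an interval. Define
\begin{equation}
\label{coord}
y=q_a-\calk(q_u),\quad z=(y,\dot y),\quad p=m_{uu}\dot q_u+m_{au}^\top\dot q_a,\quad \xi=(q_u,p),\quad
\ms(q)=m_{uu}+m_{au}^\top\calk'(q_u),
\end{equation}
and $\ms_0(\theta)=\ms(\theta,\calk(\theta))$. The manifold to be made attractive is $\calm=\{z=0\}$. Throughout, we impose the usual regularity condition \cite{MAGCON}.
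\begin{itemize}
\item[\bf H1.] $\ms_0(\theta)\ne0$ for all $\theta\in J$.
\end{itemize}

Let $\calq$ be the connected component of $\{\ms\neq0\}$ that contains the curve $y=0$. Since $p=\ms\dot q_u+m_{au}^\top\dot y$, the pair $(\xi,z)$ is a system of $C^1$ coordinates on $\calq\times\rea^n$. The first row of \eqref{lagr} gives
\begin{equation}
\label{int}
\dot\xi=F(\xi,z)+\col(0,d_u),\qquad
F_1=\frac{p-m_{au}^\top\dot y}{\ms},\qquad
F_2=\frac12\dot q^\top(\partial_uM)\dot q-\partial_uV,
\end{equation}
where $\dot q=\col(F_1,\calk'F_1+\dot y)$. The map $F$ is $C^1$ and does not involve $\tau$ or $d_a$. The other rows give
\begin{equation}
\label{ext}
\ddot y=f(t,x)+D(q)\tau,\qquad D=\begin{bmatrix}-\calk'&I_{n-1}\end{bmatrix}M^{-1}\begin{bmatrix}0\\ I_{n-1}\end{bmatrix},
\end{equation}
where $f$ has the same continuity and boundedness properties as $d_u,d_a$.

The matrix $D$ is invertible on $\calq$. Indeed, if $Dv=0$, then $w=M^{-1}\col(0,v)$ satisfies $w_a=\calk'w_u$. The first row of $Mw=\col(0,v)$ becomes $\ms w_u=0$, so $w=0$ and $v=0$. For $n=2$ we have $D=\ms/\det M$.

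The target dynamics is $\dot\xi=F(\xi,0)$, that is,
\begin{equation}
\label{tsys}
\dot q_u=\frac{p}{\ms_0(q_u)},\qquad \dot p=\mc(q_u)\frac{p^2}{\ms_0^2(q_u)}-\mg(q_u),
\end{equation}
where $\mc=\frac12\col(1,\calk')^\top(\partial_uM)\col(1,\calk')$ and $\mg=\partial_uV$ are evaluated at $y=0$. We identify its orbits with their images in $\calm$. Differentiation shows that \eqref{tsys} conserves the well-known function \cite{SHIetal,MAGCON}
\begin{equation}
\label{Hxi}
\calh(\xi)=\frac12\mu(q_u)p^2+U(q_u),\qquad
\mu(\theta)=\exp\Big(-2\int_0^\theta\frac{\mc}{\ms_0}\Big),\qquad
U(\theta)=\int_0^\theta\mu\,\ms_0\,\mg .
\end{equation}
If $J=\cir$, this function is in general defined only for $q_u$ lifted to $\rea$.

\vspace{0.1cm}
\noindent{\bf Problem Formulation.} Find a controller, built from $x$ and $\calk$ and containing none of $M,V,d_u,d_a$, that keeps $x$ and $\tau$ bounded and drives $x$ to a periodic orbit of \eqref{tsys}. In the selective version of the problem, this must be the orbit that crosses $q_u=0$ with a given speed $\dot q_u=\omega_*>0$.

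\section{Main result}
\label{sec3}

We call the target dynamics conservative if the following holds.
\begin{itemize}
\item[\bf H2.] Either $J$ is an arc, or $J=\cir$ and the functions $\mu$ and $U$ are $2\pi$-periodic.
\end{itemize}

\begin{remark}
Checking {\bf H2} need not involve parameter values. For instance, it holds whenever $M$ and $V$ are even and $\calk$ is odd, because both integrands in \eqref{Hxi} are then odd; cf.\ \cite{MAGCON}.
\end{remark}

Under {\bf H2}, $\calh$ is a $C^2$ function on $J\times\rea$ whose critical points are the equilibria of \eqref{tsys}. It is strictly monotone on a short segment transversal to a periodic orbit. The return map of that segment is therefore the identity, and the return time $T$ is $C^1$. Flowing the segment gives an annulus with $C^1$ coordinates $(\calh,\vartheta)$, $\vartheta\in\cir$, in which \eqref{int} reads, for small $z$,
\begin{equation}
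\label{angle}
\dot\calh=O(|z|+|d_u|),\qquad \dot\vartheta=\frac{2\pi}{T(\calh)}+O(|z|+|d_u|).
\end{equation}

Both of our controllers have the form
\begin{equation}
\label{control}
\tau=-N\Big(\frac1{1-|\sigma|^2},\,q\Big)\sigma,\qquad
\sigma=\frac1\psi\Big(\frac{\dot y-\dot r}{\nu}+2(y-r)\Big),
\end{equation}
defined for $q\in\calq$, $\psi>0$ and $|\sigma|<1$. They differ in the reference $r$, the width $\psi$ and the rate $\nu$. In both, $r(0)=\dot r(0)=0$, $\nu(0)=\gamma$ with $\gamma>0$ arbitrary, and
\begin{equation}
\label{init}
\psi(0)=\psi_0>|\dot y(0)|/\gamma+2|y(0)|.
\end{equation}
The gain $N(k,q)$ is any continuous matrix function with this property: for every compact $\calq_0\subset\calq$ and every $c\ge2$ there is $k\ge c$ such that
\begin{equation}
\label{gain}
v^\top D(q)N(k,q)v\ge c|v|^2\qquad\text{for all }q\in\calq_0,\ v\in\rea^{n-1}.
\end{equation}
For $n=2$ one may take $N=k\sin k$, or $N=k\operatorname{sign}\ms_0$ if this sign is known. For each $n$, the Appendix gives one smooth $N$ that works for all plants.

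The first result concerns the global behavior.

\begin{proposition}
\label{pro1}
Suppose that $J=\cir$, $\ms(q)\ne0$ for all $q$, {\bf H2} holds and $d_u=0$. Apply \eqref{control}, \eqref{init} with $r=0$ and
\begin{equation}
\label{clock}
\dot\psi=-\nu\psi,\qquad \dot\eta=\psi\sqrt{1+\dot q_u^2},\qquad \nu=\gamma e^{\eta^2},\qquad \eta(0)=0 .
\end{equation}
Then the following hold for every $x(0)$ and every $d_a$.
\begin{itemize}
\item[(i)] The solution exists for all $t\ge0$, the signals $x,\eta,\tau$ are bounded, and $|z(t)|\le Ce^{-\gamma t}$.
\item[(ii)] $\calh(\xi(t))$ has a limit $h$, and $\xi(t)$ approaches one connected component $Z$ of $\{\calh=h\}$. Either $Z$ contains an equilibrium of \eqref{tsys}, or there is a non-trivial periodic motion $X(t)\in\calm$ with $|x(t)-X(t)|\le Ce^{-\gamma t}$.
\item[(iii)] Given a periodic orbit of \eqref{tsys}, the second case occurs whenever $\xi(0)$ is close enough to it and $\psi_0$ is small enough. For such data, $h=\calh(\xi(0))+O(\psi_0)$.
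\end{itemize}
\end{proposition}

\begin{proof}
Let $[0,t_f)$ be the maximal interval of existence. Lemma~\ref{lem1}(a) in the Appendix and \eqref{clock} give
\begin{equation}
\label{basic}
|y|\le\psi\le\psi_0e^{-\gamma t},\qquad |\dot y|\le3\nu\psi,\qquad \int_0^{t_f}\nu\psi\,dt\le\psi_0 .
\end{equation}
In particular, $q$ stays in a compact set.

\emph{Step 1: growth of the energy.} Put $W=(1+\calh-\min U)^{1/2}\ge1$. Since $\mu$ is positive and periodic,
\[
C^{-1}(1+|p|)\le W\le C(1+|p|),\qquad |\partial W/\partial q_u|\le CW,\qquad |\partial W/\partial p|\le C .
\]
In \eqref{int}, $F_1$ is a linear form and $F_2+\partial_uV$ is a quadratic form in $(p,\dot y)$. Their coefficients, as well as $\partial_uV$, are $C^1$ in $(q_u,y)$. For bounded $y$ we thus have
\begin{align*}
|F_1(\xi,z)-F_1(\xi,0)|&\le C\big(|y|W+|\dot y|\big),\\
|F_2(\xi,z)-F_2(\xi,0)|&\le C\big(|y|W^2+|\dot y|W+|\dot y|^2\big).
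\end{align*}
The field $F(\cdot,0)$ conserves $W$, so
\begin{equation}
\label{dotW}
\dot W\le C\big(|y|W^2+|\dot y|W+|\dot y|^2\big).
\end{equation}

\emph{Step 2: boundedness.} The term $|y|W^2$ can cause finite escape, and $\eta$ is designed to account for it. From $p=\ms\dot q_u+m_{au}^\top\dot y$ we get $W\le C(\sqrt{1+\dot q_u^2}+|\dot y|)$. Together with \eqref{basic}, this yields
\[
|y|W\le C(\dot\eta+\nu\psi),\qquad |\dot y|^2/\nu\le9\psi_0\,\nu\psi .
\]
Let $P=W/\nu$. Since $\dot\nu/\nu=2\eta\dot\eta$, inequality \eqref{dotW} implies, for some constant $C_1$,
\[
\dot P\le\big[(C_1-2\eta)\dot\eta+C_1\nu\psi\big]P+C_1\nu\psi .
\]
As $\eta$ increases from zero, the positive part of $(C_1-2\eta)\dot\eta$ has integral at most $C_1^2/4$. Gronwall's inequality and \eqref{basic} then give
\[
P(t)\le\big(P(0)+C_1\psi_0\big)\exp\big(C_1^2/4+C_1\psi_0\big),\qquad t\in[0,t_f).
\]
Consequently
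\[
\dot\eta\le C\psi\,(W+|\dot y|)\le C\nu\psi\,(P+3\psi_0)\le C\nu\psi ,
\]
and $\eta$ is bounded by \eqref{basic}. Hence $\nu$, $W=\nu P$, $\dot y$, $x$ and $\dot\nu$ are bounded. For a given plant and $\gamma$, these bounds depend only on upper bounds for $\psi_0$ and $|p(0)|$.

By Lemma~\ref{lem1}(b), $\sup|\sigma|<1$ and $\tau$ is bounded. Also $\psi(t)\ge\psi_0\exp(-t\sup\nu)$. If $t_f$ were finite, the solution would stay in a compact subset of the domain of the closed loop, which is impossible. Thus $t_f=\infty$, and (i) follows from \eqref{basic}.

\emph{Step 3: the limit.} Since the state is bounded, $|\dot\calh|\le C|z|\le C\psi$. So $\calh(\xi(t))=h+O(e^{-\gamma t})$ for some $h$. The limit set of $\xi(t)$ is compact and connected, and therefore lies in one component $Z$ of $\{\calh=h\}$. If $Z$ contains no equilibrium, it is a regular closed curve, hence a periodic orbit. Then $\xi(t)$ eventually stays in an annulus where \eqref{angle} holds, and
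\[
\dot\vartheta=2\pi/T(h)+O(e^{-\gamma t}).
\]
It follows that $\vartheta(t)-2\pi t/T(h)$ converges at the rate $\gamma$, which proves (ii).

For (iii), the constants of Step 2 are uniform for $\psi_0\le1$ and $\xi(0)$ near the given orbit. Therefore $|\calh(\xi(t))-\calh(\xi(0))|\le C\psi_0$ for all $t$. For small $\psi_0$, this keeps $\xi$ inside a closed annulus of periodic orbits bounded by two level curves of $\calh$.
\end{proof}

\begin{remark}
\label{rem:wind}
The proof only needs $\calk'$, the plant and $N$ to be $2\pi$-periodic in $q_u$ when they are written in the variables $(q_u,y)$. So $\calk$ may wind around revolute actuated joints, whose angles are then read modulo $2\pi$.
\end{remark}

We now turn to the selection of the orbit, with $J$ arbitrary. For $\omega>0$, let $\xi_\omega(t)$ be the solution of \eqref{tsys} with $\xi_\omega(0)=(0,\ms_0(0)\omega)$, and let $\calo_\omega$ be its orbit. On $\{\calh>0\}$, the first integral
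\[
\Omega(\xi)=\sqrt{2\calh(\xi)}\,/\,|\ms_0(0)|
\]
is $C^2$ and takes the value $\omega$ on $\calo_\omega$. The function $\Phi(\xi,z)=\nabla\Omega^\top F(\xi,z)$ is $C^1$ and vanishes for $z=0$. Define
\begin{equation}
\label{Gamma}
A_0(\xi)=\nabla_y\Phi(\xi,0),\qquad A_1(\xi)=\nabla_{\dot y}\Phi(\xi,0),\qquad
\Gamma(\xi)=A_0(\xi)-\frac{\partial A_1}{\partial\xi}F(\xi,0).
\end{equation}
Here $A_1$ is $C^1$, because $\Phi$ is a polynomial in $\dot y$ with $C^1$ coefficients. Thus $\Gamma$ is continuous. For a compact interval $\cali\subset(0,\infty)$, we call $\cala(\cali)=\bigcup_{\omega\in\cali}\calo_\omega$ a band. The rank condition is the following.
\begin{itemize}
\item[\bf H3.] For every $\omega\in\cali$, the orbit $\calo_\omega$ is periodic and $\Gamma$ does not vanish identically on it.
\end{itemize}

The controller uses neither $\Omega$ nor $\Gamma$. Let $\varphi_1,\varphi_2,\dots$ enumerate the probing signals $\chi(2^at-b)\mathbf e$, where $a\ge0$ and $b\ge1$ are integers and $\mathbf e$ is a standard basis vector of $\rea^{n-1}$. Given $\ell$, fix $L$ such that $\varphi_1,\dots,\varphi_\ell$ are supported in $(0,L)$.

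Call $t$ a crossing if $q_u(t)=0$ and $\dot q_u(t)>0$. Let $t_0$ be the first crossing, let $t_{i+1}$ be the first one not earlier than $t_i+L$, and put $\omega_i=\dot q_u(t_i)$. Set $r=0$ before $t_0$ and
\begin{equation}
\label{probe}
r(t)=u_i\,\varphi_{j(i)}(t-t_i)\ \text{ on }[t_i,t_{i+1}),\qquad
u_i=\begin{cases}\eps(\omega_i-\omega_*),& i\text{ even},\\ -u_{i-1}-(\omega_i-\omega_{i-1}),& i\text{ odd},\end{cases}
\end{equation}
where $j(i)=1+(\lfloor i/2\rfloor\bmod\ell)$. An even step probes the plant. The next step undoes the probe and acts against the measured response. The signal $r$ is smooth, so $\tau$ is continuous in time. Finally, take
\begin{equation}
\label{funnel}
\nu=\gamma,\qquad \psi(t)=\psi_\infty+(\psi_0-\psi_\infty)e^{-\gamma t},\qquad 0\le\psi_\infty\le\psi_0 .
\end{equation}

\begin{proposition}
\label{pro2}
Assume {\bf H1}--{\bf H3} and let $\omega_*\in\cali$. For every sufficiently large $\ell$ there are $\eps_*,c_*>0$, and for every $\eps\in(0,\eps_*]$ there are $C,\lambda>0$, with the following property. Suppose that
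\[
\xi(0)\in\cala(\cali),\qquad |d_u|\le\delta(1+|\dot q|^2),\qquad \psi_0+\delta\le c_*\eps .
\]
Then the solution of \eqref{lagr} under \eqref{control}, \eqref{init}, \eqref{probe} and \eqref{funnel} exists for all $t\ge0$, the signals $x$ and $\tau$ are bounded, and
\begin{equation}
\label{est}
\dist(x(t),\calo_{\omega_*})\le Ce^{-\lambda t}\big(|\Omega(\xi(0))-\omega_*|+\psi_0\big)+C(\psi_\infty+\delta).
\end{equation}
If $\psi_\infty=\delta=0$, then $x(t)$ converges exponentially to one periodic motion on $\calo_{\omega_*}$. The thresholds and the constants in \eqref{est} depend on $M$ and $V$, but not on $d_a$.
\end{proposition}

\begin{proof}
\emph{Step 1: choice of $\ell$.} The functions
\[
b_j(\omega)=\int_0^\infty\Gamma(\xi_\omega(t))^\top\varphi_j(t)\,dt
\]
are continuous. For $\omega\in\cali$, {\bf H3} provides a time interval on which a component of $\Gamma(\xi_\omega(t))$ has a strict sign. Some $\varphi_j$ is supported there and points along that component, so $b_j(\omega)\neq0$. By compactness, $B=\sum_{j\le\ell}b_j^2$ is positive on $\cali$ for all large $\ell$. Fix such an $\ell$.

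Write $\cali_a=\cali+[-a,a]$. Since orbits near a periodic one are periodic, we may choose $\kappa,B_0>0$ such that $\calo_\omega$ is periodic and $B(\omega)\ge B_0$ for all $\omega\in\cali_{4\kappa}\subset(0,\infty)$. The band $\cala(\cali_{4\kappa})$ is a compact annulus on which \eqref{angle} holds, with $\vartheta=0$ at the points $\xi_\omega(0)$. For small $\bar z$, the set
\[
\calx=\{x:\ \xi\in\cala(\cali_{4\kappa}),\ |z|\le\bar z\}
\]
is a compact subset of $\calq\times\rea^n$. At its points with $q_u=0$ we have $p=\pm\ms_0(0)\Omega$ and $\dot q_u=\pm\Omega+O(|z|)$. So, for small $\bar z$, crossings in $\calx$ are exactly the times at which $\vartheta=0$.

\emph{Step 2: one probing signal.} Let $R_j(\omega,u)$ be the value of $\Omega$ at time $L$ along
\begin{equation}
\label{nominal}
\dot\xi=F\big(\xi,u\varphi_j(t),u\dot\varphi_j(t)\big),\qquad \xi(0)=\xi_\omega(0).
\end{equation}
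For small $\bar u$, the maps $R_j$, $j\le\ell$, are $C^1$ on $\cali_{3\kappa}\times[-\bar u,\bar u]$, and $R_j(\omega,0)=\omega$. Since $\dot\Omega=\Phi$ and $\Phi(\cdot,0)=0$, an integration by parts gives
\[
\frac{\partial R_j}{\partial u}(\omega,0)=\int_0^L\big(A_0(\xi_\omega)^\top\varphi_j+A_1(\xi_\omega)^\top\dot\varphi_j\big)dt=b_j(\omega).
\]
Thus $R_j(\omega,u)=\omega+u\,\tilde b_j(\omega,u)$, with $\tilde b_j$ uniformly continuous and $\tilde b_j(\omega,0)=b_j(\omega)$.

Put $\Omega_i=\Omega(\xi(t_i))$ and $\Delta_i=\psi(t_i)+\delta$. Suppose that $x$ has stayed in $\calx$ up to $t_i$, that $\Omega_i\in\cali_{3\kappa}$, and that $|u_i|\le\bar u$. By Lemma~\ref{lem1}(a), $z=(r,\dot r)+O(\psi)$. As long as $x\in\calx$ and $t_{i+1}$ has not occurred, \eqref{angle} gives
\[
\dot\Omega=O(|u_i|+\Delta_i),\qquad \dot\vartheta=2\pi/T+O(|u_i|+\Delta_i).
\]
Let $\bar T=L+2\max T$, the maximum being over $\cala(\cali_{4\kappa})$. If $\bar u$ and $\psi_0+\delta$ are small, then $\dot\vartheta\ge\pi/T$, $|z|<\bar z$, and $\Omega$ moves by less than $\kappa$ in time $\bar T$. By Lemma~\ref{lem1}(b), the solution cannot cease to exist while it is in $\calx$. Hence $t_{i+1}$ exists, $t_{i+1}\le t_i+\bar T$, and on $[t_i,t_{i+1}]$ we have $x\in\calx$ and
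\begin{equation}
\label{between}
|\Omega(\xi(t))-\Omega_i|+|z(t)|\le C(|u_i|+\Delta_i).
\end{equation}

Moreover, $\xi(t_i)=\xi_{\Omega_i}(0)$. On $[t_i,t_i+L]$, the function $\xi$ solves the time-shifted equation \eqref{nominal} up to an error $O(\Delta_i)$, and afterwards $\dot\Omega=O(\Delta_i)$ until $t_{i+1}$. Gronwall's inequality and Step 1 yield
\begin{equation}
\label{onestep}
\Omega_{i+1}=R_{j(i)}(\Omega_i,u_i)+O(\Delta_i),\qquad \omega_i=\Omega_i+O(\Delta_i).
\end{equation}
The same reasoning with $r=0$ shows that $t_0\le\bar T$, and that $|\Omega(\xi(t))-\Omega(\xi(0))|+|z(t)|\le C(\psi_0+\delta)$ on $[0,t_0]$. None of these constants depends on $\eps$.

\emph{Step 3: one round.} First drop the $O(\Delta_i)$ terms in \eqref{onestep}. Consider a pair of steps that uses $\varphi_j$ and starts at $\omega=\omega_*+E$. The even step applies $\eps E$ and leads to $\omega'=\omega+\eps Eb'$, where $b'=\tilde b_j(\omega,\eps E)$. The odd step applies $u'=-\eps E(1+b')$ and leads to $\omega''=\omega'+u'b''$, where $b''=\tilde b_j(\omega',u')$. Both $b'$ and $b''$ tend uniformly to $b_j(\omega)$ as $\eps\to0$. Therefore
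\[
\omega''-\omega_*=\big[1+\eps(b'-b''-b'b'')\big]E=\big[1-\eps\,b_j(\omega)^2+o(\eps)\big]E .
\]

A round consists of $\ell$ consecutive pairs. If it starts at $\omega\in\cali_{2\kappa}$, all its inputs and displacements are $O(\eps|E|)$. For small $\eps$ it thus stays within the range of Step 2, and it multiplies $E$ by $1-\eps B(\omega)+o(\eps)$, uniformly in $\omega$. Choose $\eps_*\le1$ so small that this factor lies in $[0,\rho]$, where $\rho=1-\eps B_0/2$.

Now restore the errors. The maps $R_j$ are Lipschitz and $\Delta_i$ is non-increasing. So, during the round that starts at $i=2\ell m$, the true $\Omega_i$ and $u_i$ differ from the values just computed by $O(\Delta_{2\ell m})$, and for small $c_*$ they also remain in the range of Step 2. With $E_m=\Omega_{2\ell m}-\omega_*$, we obtain
\begin{equation}
\label{round}
E_{m+1}=\rho_mE_m+w_m,\qquad 0\le\rho_m\le\rho,\qquad |w_m|\le C_2\Delta_{2\ell m},
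\end{equation}
provided that $\Omega_{2\ell m}\in\cali_{2\kappa}$. The constant $C_2$ does not depend on $\eps$.

\emph{Step 4: iteration.} For small $c_*$ we have $\Omega_0\in\cali_\kappa$. By \eqref{round}, $\Omega_{2\ell m}$ is a point between $\omega_*$ and $\Omega_0$ plus a remainder of size at most
\[
C_2(\psi_0+\delta)/(1-\rho)\le2C_2c_*/B_0 .
\]
Choose $c_*$ so that this is at most $\kappa$. By induction, $\Omega_{2\ell m}\in\cali_{2\kappa}$ for all $m$. The solution is therefore global and stays in $\calx$, and $\tau$ is bounded by Lemma~\ref{lem1}(b).

Since $t_i\ge iL$, we have $\Delta_{2\ell m}\le\psi_\infty+\delta+\psi_0e^{-2\gamma\ell Lm}$. Fix $\rho_*<1$ larger than $\rho$ and $e^{-2\gamma\ell L}$. Then \eqref{round} gives, with $C$ now depending on $\eps$,
\[
|E_m|+\Delta_{2\ell m}\le C\rho_*^m(|E_0|+\psi_0)+C(\psi_\infty+\delta).
\]
By \eqref{between} and Step 3, $|\Omega-\omega_*|+|z|\le C(|E_m|+\Delta_{2\ell m})$ throughout round $m$. On $\calx$ we have $\dist(x,\calo_{\omega_*})\le C(|\Omega-\omega_*|+|z|)$. As $t_i\le(i+1)\bar T$, the estimate \eqref{est} follows. When $\psi_\infty=\delta=0$, the phase converges by \eqref{angle}, as in the proof of Proposition~\ref{pro1}.
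\end{proof}

The last result shows that neither the rank condition at the selected orbit nor {\bf H2} is a price paid for ignoring the model.

\begin{proposition}
\label{pro3}
Let $d_u=0$ and $d_a=0$, and let the input be allowed to depend on $M$ and $V$.
\begin{itemize}
\item[(a)] Assume {\bf H1} and {\bf H2}, and suppose that $\Gamma$ vanishes on the periodic orbit $\calo=\calo_{\omega_*}$. Then there are no $C,\lambda>0$ such that, from every $x(0)$ near $\calo$, some input achieves $\dist(x(t),\calo)\le Ce^{-\lambda t}\dist(x(0),\calo)$ for all $t\ge0$.
\item[(b)] Assume $J=\cir$ and $\ms(q)\ne0$ for all $q$. A continuous static feedback that makes $\calm$ invariant and globally attractive, with all solutions bounded, exists if and only if {\bf H2} holds. One such feedback is
\begin{equation}
\label{static}
\tau=-D^{-1}\big[f+2W\dot y+(W^2+\nabla W^\top F)\,y\big],\qquad W=(1+\calh-\min U)^{1/2}.
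\end{equation}
\end{itemize}
\end{proposition}

\begin{proof}
(a) Let $Y=\Omega(\xi)-\omega_*-A_1(\xi)^\top y$. Whatever the input, \eqref{Gamma} gives
\[
\dot Y=\Gamma(\xi)^\top y+o(|z|)=o\big(\dist(x,\calo)\big)
\]
uniformly near $\calo$. Start at $z=0$, $\xi=\xi_{\omega_*+a}(0)$, so that $Y(0)=a$ and $\dist(x(0),\calo)=O(a)$. The exponential bound would imply $Y(t)\to0$ and $|a|\le\int_0^\infty|\dot Y|dt=o(|a|)$. This is false for small $a\neq0$.

(b) Assume {\bf H2}. Under \eqref{static}, $v=\dot y+Wy$ obeys $\dot v=-Wv$. In the time $\hat t=\int_0^tW\,dt\ge t$ we have $dv/d\hat t=-v$ and $dy/d\hat t=-y+v/W$. Since $W\ge1$,
\[
|y|+|\dot y|/W\le2|y|+|v|\le2\big(|y(0)|+|v(0)|\big)(1+\hat t)e^{-\hat t}.
\]
By \eqref{dotW}, $d\ln W/d\hat t\le C(|y|+|\dot y|/W+|\dot y|^2/W^2)$, and the right-hand side is integrable. So $W$ and $x$ are bounded and the solution is global. The displayed bound then gives invariance and attractivity.

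Conversely, if $\calm$ is invariant, the motion on it is \eqref{tsys}. For large $|p|$ this motion makes a full turn. Conservation of the lifted $\calh$ shows that a positive turn from $q_u=0$ sends $w=p^2$ to
\[
\Theta(w)=\big(w-2U(2\pi)\big)/\mu(2\pi),
\]
while a negative turn sends it to $\Theta^{-1}(w)$. If {\bf H2} fails, the increasing affine map $\Theta$ is not the identity. Then $\Theta$ or $\Theta^{-1}$ increases all large $w$ by at least a fixed amount, which produces an unbounded solution.
\end{proof}

\begin{remark}
Part (a) is an explicit instance of the transverse linearization criterion of \cite{MOHetal2}. The necessity in (b) rests on the description of the reduced dynamics in \cite{MOHetal}. What we add is the sufficiency in (b), which concerns the motion off the manifold.
\end{remark}

\section{Discussions}
\label{sec4}

{\bf D1)} The systems in the main proposition of \cite{ROMYI} satisfy the hypotheses of Proposition~\ref{pro1}. There, $\ms$ depends only on $q_u$ and does not vanish, and the virtual mass and potential are functions on $\cir$. Up to a common positive factor these equal $\mu\ms_0^2$ and $U$, which gives {\bf H2}. We dispense with the model, with the restriction $M=M(q_u)$, and with the non-vanishing of the coupling and centrifugal coefficients, and we obtain an asymptotic phase. The law \eqref{control} makes $\calm$ attractive but not invariant. If a static law and exact invariance are wanted, \eqref{static} provides both for the larger class of inertia matrices, using the model.

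\vspace{.1cm}
{\bf D2)} The funnel theorems in \cite{ILCetal,BERetal} assume that the internal dynamics maps bounded inputs to bounded outputs. They do not apply to \eqref{int}, which is undamped. The next example shows that, once $M$ depends on $q_a$, neither a constant rate $\nu$ nor the error dynamics $\ddot y=-\gamma_1y-\gamma_2\dot y$ used in \cite{ROMYI,MAGCON} is sufficient.

\begin{example}
Write $\theta=q_u$ and take $n=2$, $\calk=\sin\theta$, $V=-\cos\theta$ and
\[
M=\diag\big(1,\ 2+\sin2\theta\,\sin(q_a-\sin\theta)\big).
\]
Then $\ms=1$, and {\bf H2} holds by symmetry. While $z$ is bounded, \eqref{int} gives
\[
\ddot\theta=\beta(\theta,y)\dot\theta^2+O(1+|\dot\theta|),\qquad
\beta=\cos^2\theta\,\big(\cos2\theta\sin y-\tfrac12\sin2\theta\cos\theta\cos y\big).
\]
The mean of $\beta$ over $\theta$ is $\frac14\sin y$, so $\Psi=\int_0^\theta(\beta-\frac14\sin y)\,d\theta$ is smooth and periodic. The variable $w=\dot\theta e^{-\Psi}$ satisfies
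\[
\dot w=\tfrac14e^{\Psi}w^2\sin y+O(1+|w|).
\]
Start from $y=\pi/2$, $\dot y=0$. Under either of the two laws just mentioned, $z$ is bounded and $\sin y\ge\frac12$ up to a time $t_*>0$, as long as the solution exists. Neither the bound nor $t_*$ depends on $\dot\theta(0)$. Hence $\dot w\ge C^{-1}w^2-C(1+|w|)$, and the solution escapes to infinity before $t_*$ if $\dot\theta(0)$ is large. With \eqref{clock} or \eqref{static}, all solutions are bounded. \hfill$\Box$
\end{example}

{\bf D3)} For exact convergence we let $\psi\to0$. The input stays bounded, but its sensitivity to measurement errors does not. The choice $\psi_\infty>0$ avoids this, at the cost shown in \eqref{est}.

Some singular feature is needed. Consider an autonomous, locally Lipschitz controller with state $\zeta\in\rea^l$. Let $d_a=d(q_u)$ range over an $(l+1)$-dimensional space of smooth functions whose restrictions to $\calo_{\omega_*}$ are distinct. If a bounded solution converges to $\calo_{\omega_*}$, its limit set contains a solution with $z=0$ and $\xi=\xi_{\omega_*}(t)$. Along it, $\tau(t)=\tau_*(t)-d(q_u(t))$, with $\tau_*$ independent of $d$. Over one period, the controller output along this motion is a locally Lipschitz function of $\zeta(0)$, so these outputs form a set of Hausdorff dimension at most $l$. Thus, for almost every such $d$, no bounded solution converges to $\calo_{\omega_*}$.

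\vspace{.1cm}
{\bf D4)} Unlike the orbit selectors in \cite{SHIetal,MOHetal2,KANMUK,NAVMAG,NAVMAG2}, the rule \eqref{probe} requires no energy function, linearization or return map, and not even the sign of $b_j$. It treats oscillations and rotations alike. In exchange, the rate $\lambda$ may be small, and $\ell$, $\eps$ and $\psi_0$ must meet plant-dependent thresholds. The designer fixes the constraint and the crossing speed, while the amplitude and the period are determined by the plant.

\section{Illustrative examples}
\label{sec5}

We verify the hypotheses analytically for the two benchmarks of \cite{ROMYI}, with the constraints used there and with unknown parameters.

\subsection{Furuta pendulum}

The model is
\[
M=\mathcal J\begin{bmatrix}1&a_1\cos q_u\\ a_1\cos q_u&a_2+\sin^2q_u\end{bmatrix},\qquad V=a_3\cos q_u ,
\]
with positive parameters and $q_u=0$ upright. On $J=(-\frac\pi2,\frac\pi2)$ take $\calk=-k_1\ln(\sec q_u+\tan q_u)$ with $k_1a_1>1$. This choice requires only a lower bound on $a_1$. We find $\ms=\mathcal J(1-k_1a_1)<0$ and $\mc=\mathcal Jk_1(a_1+k_1)\tan q_u$. Therefore
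\[
\mu=(\cos q_u)^{-2\alpha},\qquad
U=\frac{a_3|\ms|}{2\alpha-1}\big[(\cos q_u)^{1-2\alpha}-1\big],\qquad
\alpha=\frac{k_1(a_1+k_1)}{k_1a_1-1}>1 .
\]
The potential $U$ has a single critical point and tends to infinity at both ends of $J$. So every $\calo_\omega$ is an oscillation about the upright position.

Since $F$ does not depend on $y$, we have $A_0=0$. Thus $\Gamma$ vanishes on an orbit only if $A_1$ is constant on it. At the two turning points $p=0$, and $A_1$ is a positive multiple of $-U'm_{au}/\ms$. There $U'$ takes opposite signs, while $m_{au}/\ms$ has one sign on $J$. Hence $A_1$ is not constant, and {\bf H3} holds for every compact interval $\cali\subset(0,\infty)$. Proposition~\ref{pro2} applies to every upright oscillation on $\calm$ and to every band containing it.

\subsection{Pendubot system}

Here
\[
M=\begin{bmatrix}c_2&c_2+c_3\cos q_u\\ c_2+c_3\cos q_u&c_1+c_2+2c_3\cos q_u\end{bmatrix},\qquad
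V=-c_4g\cos q_a-c_5g\cos(q_a+q_u),
\]
with positive parameters. Assume $2c_2>c_3$ and $d_u=0$, and take $\calk=q_u$, as allowed by Remark~\ref{rem:wind}. Then $\ms=2c_2+c_3\cos q_u>0$ and $\mu=(\ms(0)/\ms)^4$. The derivative $U'=c_5g\,\mu\,\ms\sin2q_u$ is odd, so {\bf H2} holds. With $N=k$, the controller is
\[
\tau=-\frac{\sigma}{1-\sigma^2},\qquad
\sigma=\frac1\psi\Big(\frac{\dot q_a-\dot q_u}{\nu}+2(q_a-q_u)\Big),
\]
together with \eqref{init} and \eqref{clock}. It contains no physical parameter. By Proposition~\ref{pro1}, all motions are bounded for any shoulder force $d_a$ of the class in Section~\ref{sec2}. Each converges exponentially to a periodic motion, unless its limit energy is $U(0)$, $U(\pi/2)$ or $U(\pi)$.

\section{Conclusions and future work}
\label{sec6}

The boundedness and attractivity obtained in \cite{ROMYI} need neither a pre-feedback nor a model in the control law. With one frictionless passive joint, they hold for every globally regular constraint with conservative target dynamics. Under a rank condition and plant-dependent smallness requirements, a prescribed orbit can also be selected from speed measurements, and small passive friction is tolerated.

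We have not analyzed measurement noise or input saturation. It remains to be seen whether the orbit can be selected globally and without tuning, and whether the probing rule extends to several passive joints.

\appendix[The Funnel Law]

We first construct gains verifying \eqref{gain}. For $n=2$, the scalar $D=\ms/\det M$ has a constant sign on $\calq$, which justifies the choices given in Section~\ref{sec3}. If a continuous $N_0$ with $DN_0+(DN_0)^\top>0$ on $\calq$ is known, then $N=kN_0$ works for any $n$.

Without such information, we use a dense search as in \cite{MAR}. Let $P_1,P_2,\dots$ list all $(n-1)\times(n-1)$ matrices of rational polynomials in $(\cos q_u,\sin q_u,q_a)$, each one infinitely often, and set
\[
N(k,q)=\sum_{j\ge1}j\,\chi(k-j)P_j(q).
\]
The sum is locally finite, so $N$ is smooth. Given $\calq_0$, the Stone--Weierstrass theorem provides a listed matrix $P$ with $\|DP-I_{n-1}\|\le\frac12$ on $\calq_0$. Then $v^\top DN(j,q)v\ge\frac j2|v|^2$ on $\calq_0$ for infinitely many $j$, which proves \eqref{gain}.

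The following lemma is the standard funnel argument \cite{ILCetal,BERetal}, written for a variable rate.

\begin{lemma}
\label{lem1}
Consider a solution of \eqref{lagr}, \eqref{control}, \eqref{init} on $[0,t_f)$. Suppose that, along it, $r$ is $C^2$, that $\nu$ and $\psi$ are positive and $C^1$, and that $0\le-\dot\psi\le\nu\psi$. Put $\tilde y=y-r$.
\begin{itemize}
\item[(a)] $|\tilde y|\le\psi$ and $|\dot{\tilde y}|\le3\nu\psi$ on $[0,t_f)$.
\item[(b)] If $x$ stays in a compact subset of $\calq\times\rea^n$ and $\nu,\dot\nu,\ddot r$ are bounded, then $\sup|\sigma|<1$ and $\tau$ is bounded.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We have $\dot{\tilde y}=\nu(\psi\sigma-2\tilde y)$ and $|\sigma|<1$. Thus $w=\tilde y/\psi$ satisfies
\[
w^\top\dot w=\nu\,w^\top\sigma-(2\nu+\dot\psi/\psi)|w|^2\le\nu(|w|-|w|^2)\le\frac\nu2(1-|w|^2).
\]
Since $|w(0)|<1$, it follows that $|w|\le1$. Both bounds follow.

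(b) Differentiating $\psi\sigma$ and using \eqref{ext}, we obtain
\[
\nu\psi\dot\sigma=-DN(k,q)\sigma+\Big[f-\ddot r+\Big(2\nu-\frac{\dot\nu}{\nu}\Big)\dot{\tilde y}-\nu\dot\psi\sigma\Big],\qquad k=\frac1{1-|\sigma|^2}.
\]
By (a), the norm of the bracket is at most some constant $c_0$. Choose $c>\max\{2,2c_0,k(0)\}$, and let $\bar k\ge c$ satisfy \eqref{gain} on a compact set containing $q(t)$. Suppose that $k(t)$ reaches $\bar k$. At the first such time $|\sigma|>\frac12$, so
\[
\nu\psi\,\sigma^\top\dot\sigma\le|\sigma|\,(c_0-c|\sigma|)<0 .
\]
This is impossible, because $|\sigma|$ was smaller at all earlier times. Hence $k(t)<\bar k$ on $[0,t_f)$, and $\tau$ is bounded by continuity of $N$.
\end{proof}

\end{document}
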